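# THE LOW-DEGREE THRESHOLD FOR PRIVATE DENSEST SUBMATRIX SELECTION: PRIVACY HAS A COMPUTATIONAL PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how dense a $k\times k$ submatrix of an $n\times n$ Gaussian matrix can be found by a low-degree algorithm under entry-level $\varepsilon$-differential privacy. Let $k\to\infty$, $k=o(n)$, $\varepsilon=O(1)$ and $\ell=\log(n/k)$. We identify an explicit threshold. Up to an arbitrarily small constant fraction of the optimum, it is attained by a polynomial-time private mechanism of degree $\ell^{O(1)}$ and is not exceeded by any private mechanism of degree $o(k\ell)$. It is therefore the exact low-degree threshold when $k=\ell^{\omega(1)}$. It can lie strictly below both the private statistical optimum and the value reached efficiently without privacy. The proof also applies without privacy, where it establishes for low-degree algorithms the conjecture of Bhamidi, Gamarnik and Gong that the fraction $\frac{2\sqrt2}{3}$ cannot be beaten. Finally, if planted clique requires time $N^{\Omega(\log N)}$, then at every small fixed $\varepsilon$ and a suitable $k\asymp\log n$, privacy creates a gap for all polynomial-time mechanisms.

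## 1 INTRODUCTION

Searching a random matrix for a block of large average is a standard example of a problem where efficient algorithms appear to fall short of the optimum. For i.i.d. standard Gaussian entries and $k=n^{o(1)}$, the best $k\times k$ block has average about $2\sqrt{\log n/k}$ (Bhamidi et al., 2017). A greedy procedure reaches a fraction $\frac{2\sqrt2}{3}\approx0.943$ of this (Gamarnik & Li, 2018). Bhamidi et al. (2026) showed that online algorithms cannot do better, and conjectured the same for polynomial time.

Anonymous (2027) introduced the private version of the problem and recovered the greedy constant when $\varepsilon^2k\gg\log n\cdot\log(k\log n)$. That work asks whether privacy admits a hardness result of its own, and observes that privacy alone does not trigger overlap-gap obstructions. We take up this question. Can a value be easy without privacy, feasible with privacy, and still out of reach for efficient private mechanisms?

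Our primary contribution is a threshold $V_{\rm ALG}$ that no *stable* private mechanism exceeds (Theorem 3.1). Stable mechanisms include all those of degree $o(k\log(n/k))$. The proof is structural. We show that the output of any stable algorithm can be taken apart as if it had been built greedily. A greedy construction needs especially large entries among its first rows and columns, and privacy forbids them. Without privacy, the same argument proves the conjecture of Bhamidi et al. (2026) for stable algorithms.

Our second contribution is that the threshold is tight and differs from both natural benchmarks (Section 4 and Table 1). For $k\gg\log(n/k)$, an unrestricted private mechanism beats the non-private greedy value once $\varepsilon^2k\ge32\log(n/k)$. A stable one cannot match that value unless $\varepsilon^2k/\log(n/k)\to\infty$.

Table 1: Limiting fraction of the non-private optimum for $k=\ell^{\omega(1)}$, where $\ell=\log(n/k)$, $\mu=\sqrt{\ell/k}$ and $a$ is fixed.

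| budget | unrestricted | stable or low-degree |
|---|---|---|
| no privacy, or $\varepsilon\gg\mu$ | $1$ | $\frac{2\sqrt2}{3}$ |
| $\varepsilon=a\mu$, $a\ge5.6$ | $\ge0.95$ | $\le\frac{2\sqrt2}{3}-\frac23(\sqrt{2\pi}/a)^3$ |
| $\varepsilon=4\mu$ | $\sqrt{2/\pi}\approx0.798$ | $\le0.779$ |

Our third contribution concerns fixed $\varepsilon$ and $k\asymp\log n$. There we do not know that the greedy procedure is stable, so a bound for stable mechanisms is weaker evidence of hardness. We instead reduce from planted clique and obtain a conditional gap for all polynomial-time mechanisms (Theorem 5.2). This reduction does not locate the exact polynomial-time threshold.

### 1.1 Further related work

Gamarnik & Li (2018) found an overlap gap above a fraction $0.962$ of the optimum, and Stojnic (2026) studies $k$ proportional to $n$. Overlap-gap proofs of low-degree hardness begin with Gamarnik et al. (2020). We use the adaptive choice of times of Wein (2022), and we follow Huang & Sellke (2025) in bounding from below the probability that a whole interpolation path succeeds. Closest in spirit is Sellke (2025), who proves tight hardness for pure spherical spin glasses by stably post-processing a good solution into a well. Our post-processing step is different. Transport stability comes from El Alaoui et al. (2022).

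Tradeoffs between privacy and computation in estimation are studied by Georgiev & Hopkins (2022) and S. Chen et al. (2026). In the other direction, H. Chen et al. (2026) reach the Kesten–Stigum threshold efficiently at every fixed budget. Those problems contain a signal, and ours does not.

### 1.2 Outline

Section 2 gives the definitions. Section 3 states the hardness theorem, Section 4 the matching mechanisms, and Section 5 the reduction. Appendices A–E contain the proofs.

## 2 PROBLEM FORMULATION

### 2.1 Blocks and privacy

The matrix $G$ has i.i.d. $N(0,1)$ entries, and $Z$ denotes one standard Gaussian. Throughout, $k\to\infty$, $k=o(n)$, and
$$\ell=\log(n/k),\qquad \mu=\sqrt{\ell/k},\qquad H=k\ell,\qquad \eta_{\rm OPT}=2\mu,\qquad \eta_{\rm ALG}=\tfrac{2\sqrt2}{3}\eta_{\rm OPT}.$$
We call the $2n$ rows and columns *vertices*, and write $G_{uv}$ for the entry shared by two vertices on opposite sides. A *block* $S$ consists of $k$ rows and $k$ columns, and $\mathrm{Ave}(G_S)$ is the average of its entries. "Whp" means with probability $1-o(1)$.

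A mechanism $\mathcal A$ maps a matrix to a random block. It is $\varepsilon$-DP if changing one entry arbitrarily changes each output probability by a factor of at most $e^\varepsilon$. The budget $\varepsilon=\varepsilon_n$ is bounded and may tend to zero. Where we say so, we also allow $\varepsilon=\infty$, meaning no privacy constraint.

### 2.2 Stable and low-degree mechanisms

A *$\rho$-pair* $(G,G')$ is given by $G'=(1-\rho)G+\sqrt{1-(1-\rho)^2}\,G''$, with $G''$ an independent copy of $G$.

**Definition 2.1** (Stability). Let $W(G,G')$ be the minimum of $\mathbb E|S\triangle S'|$ over couplings of $S\sim\mathcal A(G)$ and $S'\sim\mathcal A(G')$. The mechanism is *stable* if $\mathbb E\,W(G,G')=o(k)$ for a $\rho$-pair, for some $\rho\to0$ with $\rho H\to\infty$.

**Definition 2.2** (Degree). A mechanism has *degree $D$* if there is a polynomial map $P:\mathbb R^{n\times n}\to\mathbb R^{2n}$ of degree at most $D$ such that
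$$\mathbb E\|P(G)\|^2=O(k),\qquad \mathbb E\big|\mathcal A(G)\,\triangle\,\{v:P_v(G)\ge U_v\}\big|=o(k).$$
The coefficients of $P$ may depend on a random seed independent of $G$. The $U_v$ are i.i.d. uniform on $[\frac12,1]$ and independent of both. The mechanism may use the seed and the $U_v$.

**Lemma 2.3** (Proved in Appendix A). *Every mechanism of degree $o(H)$ is stable. Conversely, if running a mechanism with the same seed on a $\rho$-pair gives $\mathbb E|S\triangle S'|=o(k)$, then it has degree $\lceil1/\rho\rceil$.*

### 2.3 The tradeoff for one entry

Let $\mathcal W_\varepsilon$ be the convex set of densities $w$ with respect to $N(0,1)$ that satisfy $\sup w\le e^\varepsilon\inf w$. For $\varepsilon=\infty$ it contains all densities. Write $m(w)=\mathbb E[Zw(Z)]$ and $\mathrm{Ent}(w)=\mathbb E[w\log w]$, and set
$$R_\varepsilon(h)=\sup\{m(w):w\in\mathcal W_\varepsilon,\ \mathrm{Ent}(w)\le h\}.$$
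This function is concave and nondecreasing, and $R_\varepsilon(0)=0$. Our two thresholds are
$$V_{\rm OPT}=R_\varepsilon(2\mu^2),\qquad V_{\rm ALG}=\int_0^1 2x\,R_\varepsilon(\mu^2/x)\,dx.$$
Since $R_\infty(h)=\sqrt{2h}$, they equal $\eta_{\rm OPT}$ and $\eta_{\rm ALG}$ when $\varepsilon=\infty$.

**Lemma 2.4** (Optimal tilts, proved in Appendix A). *For each $\beta>0$ there is an interval of length $\varepsilon/\beta$ (the whole line if $\varepsilon=\infty$) with the following properties. Let $\mathrm{clip}$ be the projection onto it, and put*
$$\Psi_\beta=\log\mathbb Ee^{\beta\,\mathrm{clip}(Z)},\quad f_\beta=\beta\,\mathrm{clip}-\Psi_\beta,\quad g_\beta(z)=z-\mathrm{clip}(z),\quad w_\beta=e^{f_\beta}\in\mathcal W_\varepsilon.$$

*(a) $\mathbb E[wg_\beta]\le0$ for every $w\in\mathcal W_\varepsilon$. Also $\mathrm{Ent}(w_\beta)=\beta m(w_\beta)-\Psi_\beta$ and $R_\varepsilon(\mathrm{Ent}(w_\beta))=m(w_\beta)$.*

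*(b) For all $h,\beta_0>0$, some $\beta\le\beta_0$ has $\mathrm{Ent}(w_\beta)\le h$ and*
$$m(w_\beta)\le R_\varepsilon(h)\le\frac{h+\Psi_\beta}{\beta}\le m(w_\beta)+\frac h{\beta_0}.$$

## 3 THE COMPUTATIONAL THRESHOLD

### 3.1 Warm-up: peeling a block

Suppose the vertices of a block can be removed one at a time, so that each has sum at most $\sqrt{2b\ell}$ against the $b$ vertices remaining on the other side. By concavity, the most favorable order alternates between the sides. The block sum is then at most $2\sum_{b\le k}\sqrt{2b\ell}\approx k^2\eta_{\rm ALG}$.

A better block must therefore contain a sub-block in which every row and column exceeds this bound. We show that stable algorithms cannot find such sub-blocks.

### 3.2 Main result

**Theorem 3.1** (Hardness, proved in Appendix C). *Let $\varepsilon$ be bounded or equal to $\infty$. Let $\mathcal A$ be a stable $\varepsilon$-DP mechanism, for instance one of degree $o(k\log(n/k))$. For every fixed $\gamma>0$, whp*
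$$\mathrm{Ave}(G_{\mathcal A(G)})\le V_{\rm ALG}+\gamma\mu,$$
*and $\mathbb E\,\mathrm{Ave}(G_{\mathcal A(G)})\le V_{\rm ALG}+o(\mu)$. In particular, a stable algorithm, private or not, exceeds $(\frac{2\sqrt2}3+\gamma)\eta_{\rm OPT}$ with probability $o(1)$.*

### 3.3 Why stable algorithms can be peeled

Fix $\zeta\in(0,1)$ and $\Lambda\ge1$, and put $L=(1+\zeta)\ell$. Let $\mathcal F$ be a deterministic nonempty family of at most $k$ functions, each $\Lambda\mu$-Lipschitz with $\mathbb Ee^{f(Z)}=1$. A *test* is a pair $(f,T)$ with $f\in\mathcal F$ and $T$ a vertex set. It gives a vertex $v$ the score
$$\mathrm{sc}_G(v;f,T)=\sum_{u\in T\text{ opposite to }v}f(G_{uv}).$$

**Definition 3.2** (Locked sets). A vertex set $C$ is *$(q,\tau)$-locked* in $G$ if there are $q$ tests $(f_a,T_a)$ with $T_a\subseteq C$ such that
$$\sum_{v\in C}\Big(L-\max_a\mathrm{sc}_G(v;f_a,T_a)\Big)_+\le\tau H.$$

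**Theorem 3.3** (No locked sets, proved in Appendix B). *If $\mathcal A$ is stable and $\tau\to0$, then whp $\mathcal A(G)$ contains no $(2,\tau)$-locked set of size at least $\zeta k$.*

A vertex reaches score $L$ on a fixed test with probability at most $e^{-L}$, while choosing it provides only about $\ell$ units of entropy. A locked set therefore cannot keep acquiring new vertices as the matrix is gradually resampled. It cannot stay in place either, since its entries become independent of their past.

This is not yet a contradiction, because a stable output might discard one locked part while assembling another. We rule that out by extracting a maximal locked subset and proving that the extraction is itself stable. Allowing several tests makes locked sets closed under unions, which is the property this step needs.

### 3.4 What privacy adds

Lemma 2.4 splits an entry as
$$z=\frac{f_\beta(z)+\Psi_\beta}{\beta}+g_\beta(z).\tag{1}$$
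Peeling controls the sum of the first term. Privacy gives the second term nonpositive conditional mean. The peeling order depends on the data, but it can be described with $o(H)$ bits, so the two bounds can be used together with a different $\beta$ at each stage.

## 4 MATCHING MECHANISMS AND THE PHASE DIAGRAM

### 4.1 The two mechanisms

The first mechanism adapts the batched greedy mechanism of Anonymous (2027). It uses the tilts of Lemma 2.4 and spends the full budget on every selection, which is allowed because no entry is read twice.

**Theorem 4.1** (Proved in Appendix D). *Let $\varepsilon$ be bounded and fix $\gamma>0$. There is an $\varepsilon$-DP mechanism of degree $\ell^{O_\gamma(1)}$, using $O(nk)$ arithmetic and sampling operations, with $\mathbb E\,\mathrm{Ave}\ge V_{\rm ALG}-\gamma\mu$ for large $n$. It is stable if $k=\ell^{\omega(1)}$.*

The second is the exponential mechanism of McSherry & Talwar (2007) over all blocks. It supplies the statistical benchmark.

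**Proposition 4.2** (Proved in Appendix D). *For bounded $\varepsilon$, the best expected value of an $\varepsilon$-DP mechanism is $V_{\rm OPT}+o(\mu)$. For every fixed $\gamma>0$ and every $D=\omega(H)$, a private mechanism of degree $D$ attains $V_{\rm OPT}-\gamma\mu$ for large $n$.*

Thus the degree range in Theorem 3.1 is essentially the largest possible whenever the two thresholds differ by order $\mu$.

### 4.2 The phase diagram

**Corollary 4.3** (Proved in Appendix D). *Let $\varepsilon$ be bounded.*

*(a) $V_{\rm ALG}=(1-o(1))\eta_{\rm ALG}$ if and only if $\varepsilon^2k/\ell\to\infty$. In that case also $V_{\rm OPT}=(1-o(1))\eta_{\rm OPT}$.*

*(b) Let $k\gg\ell$ and $\varepsilon=a\mu$ with $a\ge4$ fixed. Then*
$$\frac{V_{\rm ALG}}{\eta_{\rm OPT}}\le\frac{2\sqrt2}3-\frac23\Big(\frac{\sqrt{2\pi}}a\Big)^3+o(1).$$
*On the other hand, $V_{\rm OPT}/\eta_{\rm OPT}\to\sqrt{2/\pi}$ if $a=4$, and $V_{\rm OPT}/\eta_{\rm OPT}\ge0.95$ for large $n$ if $a\ge5.6$.*

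## 5 HARDNESS FOR ALL POLYNOMIAL-TIME MECHANISMS

We use the strongish planted clique hypothesis of Manurangsi et al. (2021), in the form with a fixed constant in the exponent.

**Hypothesis 5.1.** There are $\delta\in(0,\frac12)$ and $c>0$ such that no randomized algorithm running in time $N^{c\log N}$ distinguishes $G(N,\frac12)$ from $G(N,\frac12)$ with a planted $\lceil N^\delta\rceil$-clique, with error at most $\frac13$ for all large $N$.

As usual, we allow reductions to sample from fixed explicit densities on the real line.

**Theorem 5.2** (Proved in Appendix E). *Assume Hypothesis 5.1. For every sufficiently small fixed $\varepsilon>0$ there are constants $t,v,\gamma>0$ such that, with $k=\lfloor t\log n\rfloor$:*

*(a) the best $\varepsilon$-DP expected value tends to $v$, and $v\le0.81\,\eta_{\rm OPT}$ for large $n$;*

*(b) no polynomial-time $\varepsilon$-DP mechanism has expected value at least $v-\gamma$ for all large $n$.*

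The value $v$ is well below $\eta_{\rm ALG}$, so the non-private greedy procedure exceeds it.

## 6 CONCLUSION

For stable algorithms, the cost of imposing privacy and efficiency together can exceed the cost of imposing either alone. Their outputs have the structure of a greedy construction, and privacy removes part of what such a construction gains in its early steps. Whether $V_{\rm ALG}$ is the exact threshold for all polynomial-time mechanisms remains open.

## A PRELIMINARY RESULTS

Implicit constants may depend on fixed parameters and on the bound for $\varepsilon$. We call $X$ *$s^2$-sub-Gaussian* if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2s^2/2}$ for all $\lambda$. Three facts are used repeatedly.

- **(F1)** There are at most $(2en/s)^s\le e^{s\ell+2k}$ vertex sets of size $s$. Note that $k=o(H)$.
- **(F2)** A $\beta$-Lipschitz function $f$ of a standard Gaussian vector is $\beta^2$-sub-Gaussian. If also $\mathbb Ee^f=1$, then $-\beta^2/2\le\mathbb Ef\le0$.
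- **(F3)** Every $w\in\mathcal W_\varepsilon$ is at most $e^\varepsilon$. For bounded $\varepsilon$, every 1-Lipschitz function is therefore $\sigma^2$-sub-Gaussian under $w$, for a constant $\sigma$.

*Proof of Lemma 2.3.* If $\psi_d$ is the degree-$d$ Hermite component of $\psi$, then for a $\rho$-pair
$$\mathbb E\|\psi(G)-\psi(G')\|^2=2\sum_d\big(1-(1-\rho)^d\big)\,\mathbb E\|\psi_d\|^2.\tag{2}$$

Let $1\le D=o(H)$ and take $\rho=(DH)^{-1/2}$, so that $\rho D\to0$ and $\rho H\to\infty$. Write $P=P(G)$ and $P'=P(G')$. By (2), $\mathbb E\|P-P'\|^2=o(k)$. With shared thresholds, the two roundings differ at $v$ with probability at most
$$2|P_v-P'_v|\,\mathbf 1[\max(P_v,P'_v)\ge\tfrac12]\le4|P_v-P'_v|\,(|P_v|+|P'_v|).$$
By Cauchy–Schwarz the expected sum over $v$ is $o(k)$, which gives stability.

For the converse, let $\psi$ be the indicator vector of the output and $P$ its Hermite truncation at degree $\lceil1/\rho\rceil$. Then $\mathbb E\|P\|^2\le2k$, and (2) gives $\mathbb E\|\psi-P\|^2=o(k)$. Rounding errs with probability at most $2|1-P_v|$ at each of the $2k$ selected vertices, and at most $4P_v^2$ at the others. Both expected sums are $o(k)$. □

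*Proof of Lemma 2.4.* For finite $\varepsilon$, take the interval $[a,a+\varepsilon/\beta]$, where $a$ solves
$$e^\varepsilon\,\mathbb E(Z-a-\varepsilon/\beta)_+-\mathbb E(a-Z)_+=0.$$
The left side decreases strictly from $+\infty$ to $-\infty$, so the root is unique and continuous in $\beta$. For $w\in\mathcal W_\varepsilon$, the mean $\mathbb E[wg_\beta]$ is at most $\inf w$ times this left side, hence at most $0$. Equality holds for $w_\beta$. For $\varepsilon=\infty$ we simply have $g_\beta=0$.

By (1) and the inequality $\mathbb E[wf_\beta]\le\mathrm{Ent}(w)$,
$$\beta m(w)\le\mathrm{Ent}(w)+\Psi_\beta\qquad(w\in\mathcal W_\varepsilon),$$
with equality at $w_\beta$. This proves (a) and the middle inequality of (b).

The function $\beta\mapsto\mathrm{Ent}(w_\beta)$ is continuous, and by (F2) it is at most $\log\mathbb Ew_\beta^2\le2\beta^2$. Take $\beta=\beta_0$ if $\mathrm{Ent}(w_{\beta_0})\le h$. Otherwise take $\beta<\beta_0$ with $\mathrm{Ent}(w_\beta)=h$. The remaining inequalities follow from the definition of $R_\varepsilon$ and the identity $(h+\Psi_\beta)/\beta=m(w_\beta)+(h-\mathrm{Ent}(w_\beta))/\beta$. □

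## B PROOF OF THEOREM 3.3

### B.1 Uniform bounds

**Lemma B.1.** *There is a constant $c_1=c_1(\Lambda)$ such that whp a $\rho$-pair has the following property. For all $f\in\mathcal F$, all row sets $X$ and all column sets $Y$ of size at most $k$,*
$$\Big|\sum_{X\times Y}f(G_{uv})\Big|\le c_1\ell\sqrt{|X||Y|},\qquad\Big|\sum_{X\times Y}\big(f(G_{uv})-f(G'_{uv})\big)\Big|\le c_1\sqrt\rho\,H.$$

*Proof.* By (F2), the first sum is $\Lambda^2\mu^2|X||Y|$-sub-Gaussian, and its mean has absolute value at most $\Lambda^2\mu^2|X||Y|\le\Lambda^2\ell\sqrt{|X||Y|}$.

Each term of the second sum is symmetric and bounded in absolute value by $\Lambda\mu|G_{uv}-G'_{uv}|$. Comparing hyperbolic cosines shows that the sum is $2\rho\Lambda^2H$-sub-Gaussian with mean zero.

An $s^2$-sub-Gaussian variable deviates from its mean by $s\sqrt{6H}$ with probability at most $2e^{-3H}$. There are $e^{2H+o(H)}$ choices of $(f,X,Y)$, and $\mu\sqrt H=\ell$. A union bound finishes the proof. □

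### B.2 A stable locked subset

Suppose the theorem fails, so that along a subsequence the forbidden event has probability at least $p>0$. Put $\delta=\zeta^2/(200\Lambda^2)$.

Take $\rho$ from Definition 2.1. Choose optimal couplings measurably, and average the choice for $(G,G')$ with the transpose of the choice for $(G',G)$. This gives an exchangeable pair $((G,S),(G',S'))$. For some $\xi\to0$, whp $|S\triangle S'|\le\xi k$. Call the pair *regular* if this holds and Lemma B.1 holds in both orders. Set
$$\tau_0=\max\{\tau,\ 2c_1(\sqrt\rho+\sqrt\xi)\}\to0.$$

*Transfer.* For a regular pair, if $C'\subseteq S'$ is $(q,\tau')$-locked in $G'$, then $C'\cap S$ is $(q,\tau'+q\tau_0)$-locked in $G$.

To see this, replace each test $(f,T)$ by $(f,T\cap S)$. Fix a test and a side, and let $X$ be the set of vertices of $C'\cap S$ on that side whose score drops. With sums taken over opposite pairs, the total drop is
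$$\sum_{X\times T}\big(f(G'_{uv})-f(G_{uv})\big)+\sum_{X\times(T\setminus S)}f(G_{uv})\le c_1(\sqrt\rho+\sqrt\xi)H.$$
Summing over the $q$ tests and the two sides proves the claim.

*Unions.* In a given matrix, the union of a $(q,\tau')$-locked set and a $(q',\tau'')$-locked set is $(q+q',\tau'+\tau'')$-locked, using all the tests together.

*Choice of level.* Let $s_i(G,S)$ be the largest size of a $(2^i,3^i\tau_0)$-locked subset of $S$. It is nondecreasing in $i$ and at most $2k$. With $i_0=\lceil48/(p\delta)\rceil$, some $i\in[1,i_0]$ therefore satisfies $\mathbb E[s_{i+1}-s_i]\le2k/i_0$. Let $C(G,S)$ be the lexicographically first maximizer at this level. Write $C=C(G,S)$ and $C'=C(G',S')$.

For a regular pair, transfer and union show that $C\cup(C'\cap S)$ is $(2^{i+1},3^{i+1}\tau_0)$-locked in $G$. Hence
$$|C'\setminus C|\le\xi k+s_{i+1}(G,S)-s_i(G,S).$$
By Markov's inequality and symmetry, $\Pr[|C\triangle C'|>\delta k]\le12/(\delta i_0)+o(1)\le p/4+o(1)$. Also $|C|\ge\zeta k$ with probability at least $p$. So for large $n$ the symmetric event
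$$\mathcal E=\big\{|C\triangle C'|\le\delta k,\ \min(|C|,|C'|)\ge\zeta k/2\big\}$$
has probability at least $p/2$. From now on we use only that $C$ is $(q,o(1))$-locked with $q$ bounded.

### B.3 A path of locked sets

Let $(G_j,S_j)_{j\ge0}$ be the stationary Markov chain whose consecutive states have the law of our pair. It is reversible. Since $S$ has law $\mathcal A(G)$ given $(G,G')$, the matrix $G'$ is independent of $S$ given $G$. So the matrices $(G_j)$ form a Gaussian chain with independent entries and correlations $(1-\rho)^{|j-j'|}$.

Fix the constants
$$r_0=\lceil8/(\zeta\delta)\rceil,\qquad u=2+2r_0\delta,\qquad M=2\lceil(u+2)/\delta\rceil,$$
and let $K=M\lceil1/\rho\rceil$. Then $K$ is even and $K=o(H)$.

Let $Q$ be the transition operator restricted to steps in $\mathcal E$. It is self-adjoint, so the spectral theorem and Jensen's inequality give
$$\Pr[\text{the first }K\text{ steps all lie in }\mathcal E]=\langle1,Q^K1\rangle\ge\langle1,Q1\rangle^K\ge(p/2)^K=e^{-o(H)}.\tag{3}$$
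We now show that this probability is at most $e^{-2H+o(H)}$.

Assume the event in (3), and write $C_j=C(G_j,S_j)$. Set $j_0=0$ and $U_0=C_0$. For $r=1,\dots,r_0$, let $j_r\le K$ be the first time after $j_{r-1}$ at which $N_r=C_{j_r}\setminus U_{r-1}$ has size at least $\delta k$. Put $U_r=U_{r-1}\cup N_r$, and stop if there is no such time. Each step changes $C_j$ by at most $\delta k$, so $\delta k\le|N_r|\le2\delta k$ and $|U_r|\le uk$.

**Case 1: all $r_0$ rounds occur.** Let $s=\sum_r|N_r|\ge r_0\delta k$. Assign to each $v\in N_r$ its best test in $G_{j_r}$, and let $X$ be the sum of all these scores. Lockedness gives $X\ge sL-o(H)$.

A *description* lists $U_0$, the times, the sets $N_r$, the tests and the assignments. The test sets lie in $U_{r_0}$, which has size $O(k)$. By (F1) there are at most $e^{2H+s\ell+o(H)}$ descriptions with a given $s$.

Fix a description. A matrix position can occur in $X$ only in the round in which its later endpoint is added. It occurs at most once there, unless both endpoints lie in $N_r$, in which case it may occur twice. Distinct positions are independent, whatever the times.

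A position used once contributes a factor $1$ to $\mathbb Ee^X$. By (F2), a position used twice contributes at most $e^{2\Lambda^2\mu^2}$. Round $r$ has at most $|N_r|^2/4\le\delta k|N_r|/2$ positions of the second kind. Hence $\mathbb Ee^X\le e^{\Lambda^2\delta s\ell}\le e^{\zeta s\ell/2}$.

By Markov's inequality and a union bound, Case 1 has probability at most
$$\sum_{r_0\delta k\le s\le2r_0\delta k}e^{2H-\zeta s\ell/2+o(H)}\le e^{-2H+o(H)}.$$

**Case 2: the construction stops early.** The last set $U$ then has $|U|\le uk$ and $|C_j\setminus U|<\delta k$ for all $j\le K$. Consider the $M$ positive multiples of $\lceil1/\rho\rceil$ up to $K$. Let $X$ be the sum, over these times $j$, of the best scores of all vertices of $C_j$. Then for large $n$
$$X\ge M\big(\zeta kL/2-o(H)\big)\ge M\zeta H/2.$$

There are at most $e^{uH+M\delta H+o(H)}$ ways to list $U$, these $M$ sets, their tests and the assignments. For a fixed list, $X$ has nonpositive mean. At each time it uses at most $k^2$ positions, each at most twice. So its squared Lipschitz constant, as a function of the $M$ matrices, is at most $4\Lambda^2MH$. Their joint covariance has operator norm at most $1+2\sum_{d\ge1}e^{-d}<3$. By (F2),
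$$\Pr[X\ge M\zeta H/2]\le\exp\Big(-\frac{M\zeta^2H}{96\Lambda^2}\Big)\le e^{-2M\delta H}.$$
Case 2 therefore has probability at most $e^{(u-M\delta)H+o(H)}\le e^{-2H+o(H)}$.

The two cases together contradict (3). □

## C PROOF OF THEOREM 3.1

Fix $\zeta\in(0,1)$ and let $L=(1+\zeta)\ell$. For each $b\in\{1,\dots,k\}$, apply Lemma 2.4(b) with $h=L/b$ and $\beta_0=\mu/\zeta$. Write $\beta_b,f_b,g_b,\Psi_b$ for the resulting objects. With $\varphi(b)=bR_\varepsilon(L/b)$ and $\varphi(0)=0$,
$$\frac{L+b\Psi_b}{\beta_b}\le\varphi(b)+2\zeta\mu k.\tag{4}$$
The function $\varphi$ is concave and nondecreasing, since it is a perspective of $R_\varepsilon$. Take $\mathcal F=\{f_b\}$ and $\Lambda=1/\zeta$.

*Peeling.* Let $\kappa=\lceil k/\ell\rceil=o(k)$, and start from $S=\mathcal A(G)$. When the current set $C$ has $a$ rows and $b$ columns, apply the first rule that is available.

1. If $\min(a,b)<\zeta k$, stop.
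2. Remove $\kappa$ rows that each have $\mathrm{sc}_G(v;f_b,C)\le L$.
3. Remove $\kappa$ columns that each have $\mathrm{sc}_G(v;f_a,C)\le L$.
4. Stop and declare a jam.

At a jam, fewer than $\kappa$ vertices on each side have score at most $L$. By Lemma B.1, whp their total shortfall is at most $2\kappa L+2c_1\ell\sqrt{\kappa k}=o(H)$. Thus $C$ is $(2,o(1))$-locked and has size at least $\zeta k$. By Theorem 3.3, whp there is no jam.

*The remainder.* Without a jam, the final sub-block has at most $\zeta k^2$ entries. There are $e^{2H+o(H)}$ such sub-blocks, and each has sum above $3\sqrt\zeta\,\mu k^2$ with probability at most $e^{-9H/2}$. So whp the remainder contributes at most $3\sqrt\zeta\,\mu k^2$.

*The removed entries.* Charge every other entry to the first of its endpoints to be removed. For a removed vertex $v$, let $b_v$ be the number of opposite vertices present at its removal. Write $b_e=b_v$ for the entries $e$ charged to $v$. By (1) and (4), the removed entries sum to at most
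$$\sum_v\varphi(b_v)+4\zeta\mu k^2+\sum_eg_{b_e}(G_e).\tag{5}$$

*The first term of (5).* Extend the removal order to all $2k$ vertices, which only adds nonnegative terms. Reverse the order, and number the rows and the columns as they appear. The increments $\Delta_j=\varphi(j)-\varphi(j-1)$ are nonincreasing. Expanding each $\varphi(b_v)$ into increments assigns to position $(i,j)$ either $\Delta_i$ or $\Delta_j$. Hence
$$\sum_v\varphi(b_v)\le\sum_{i,j\le k}\Delta_{\min(i,j)}\le2\sum_{b\le k}\varphi(b)\le(1+\zeta)k^2V_{\rm ALG}+O(\mu k).$$
The last step compares the sum with an integral and uses $R_\varepsilon((1+\zeta)h)\le(1+\zeta)R_\varepsilon(h)$.

*The last term of (5).* It vanishes if $\varepsilon=\infty$. Otherwise condition on the output $S$ and reveal its entries in a fixed order. The conditional density of the next entry, relative to $N(0,1)$, is proportional to $\Pr[\mathcal A(G)=S\mid G]$ averaged over the other unrevealed entries. By privacy it lies in $\mathcal W_\varepsilon$. This is the unpredictability property used by McGregor et al. (2010).

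By Lemma 2.4(a), (F3) and iterated conditioning, every fixed removal schedule satisfies
$$\Pr\Big[\sum_eg_{b_e}(G_e)\ge\zeta\mu k^2\ \Big|\ S\Big]\le e^{-\zeta^2H/(2\sigma^2)}.$$
A schedule has at most $2k/\kappa\le2\ell$ steps, so there are at most $(2\ell+1)^{2k}=e^{o(H)}$ schedules. Whp the last term of (5) is therefore at most $\zeta\mu k^2$.

*Combining.* Since $V_{\rm ALG}\le2\mu$, whp $\mathrm{Ave}(G_S)\le V_{\rm ALG}+(10\sqrt\zeta+o(1))\mu$, and $\zeta$ was arbitrary. The maximum of $|\mathrm{Ave}(G_S)|$ over all blocks has second moment $O(\mu^2)$. By Cauchy–Schwarz, the exceptional event contributes $o(\mu)$ to the expectation. □

## D PROOFS FOR THE MECHANISMS

To sample from a finite distribution $\pi$, we output the minimizer of $E_v/\pi_v$, where the $E_v$ are i.i.d. exponential variables in the seed. Runs on $\pi$ and $\pi'$ with the same seed both output $v$ with probability
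$$\Big(\sum_u\max(\pi_u/\pi_v,\ \pi'_u/\pi'_v)\Big)^{-1}\ge\frac{\min(\pi_v,\pi'_v)}{\sum_u\max(\pi_u,\pi'_u)}.$$
Summing over $v$ gives the standard fact that they disagree with probability at most $\|\pi-\pi'\|_1$.

### D.1 Proof of Theorem 4.1

We may assume $\gamma<\frac12$. We prove the bound with $\gamma$ replaced by an absolute constant times $\gamma$, which suffices.

*The mechanism.* Let $B=\lceil1/\gamma\rceil$ and $k_r=\lfloor rk/B\rfloor$. On each side, fix $k$ disjoint pools of $N=\lfloor n/k\rfloor$ vertices. In round $r=1,\dots,B$, put $b=k_{r-1}$. If $b>0$, take $w=w_\beta=e^f$ from Lemma 2.4(b) with $h=(1-\gamma)\ell/b$ and $\beta_0=\mu/\gamma$.

From each row pool and each column pool with index in $(k_{r-1},k_r]$, choose one vertex $v$ with probability proportional to
$$Y_v=\prod_uw(G_{uv}).$$
The product is over the $b$ opposite vertices chosen in earlier rounds, and is empty in round 1. This takes $O(nk)$ operations.

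*Privacy.* An entry whose two pools belong to the same round is never read. Any other entry can be read only by the selection from the later of its pools. There it multiplies one weight by a factor in $[e^{-\varepsilon},e^\varepsilon]$, which changes each selection probability by a factor in the same range. The whole transcript is therefore $\varepsilon$-DP.

*Utility.* Given the past, the entries read by a selection are fresh Gaussians. Under the law tilted by $Y_v$, the variable $\log Y_v$ has mean at most $(1-\gamma)\ell$ and is $O(\ell)$-sub-Gaussian by (F3). Truncating $Y_v$ at $e^{(1-\gamma/2)\ell}$ therefore removes mean $e^{-\Omega(\ell)}$ and leaves variance at most $e^{(1-\gamma/2)\ell}$. The pool average $\bar Y$ thus satisfies
$$\mathbb E|\bar Y-1|\le e^{-\Omega(\ell)}.\tag{6}$$

The joint law of the entries and the choice has density $Y_v/(N\bar Y)$. By (6), it is within $o(1)$ in total variation of the law with density $Y_v/N$, under which the chosen entries are i.i.d. with density $w$. The sum of the chosen entries has second moment $O(k\ell)$ under both laws. Its expectation is therefore
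$$b\,m(w)-o(\mu k)\ge(1-\gamma)\,bR_\varepsilon(\ell/b)-\gamma\mu k-o(\mu k).$$
Unread entries have mean zero. The function $bR_\varepsilon(\ell/b)$ is nondecreasing and at most $\sqrt2\mu k$. Summing over the selections and comparing with the integral gives $\mathbb E\,\mathrm{Ave}\ge V_{\rm ALG}-O(\gamma\mu)$ with an absolute constant.

*Degree.* Run the mechanism with one seed on a $\rho$-pair, where $\rho=\ell^{-2^{B+1}}$. Condition on the earlier rounds of both runs, and suppose they disagree in $d$ pools. For a candidate $v$, the weights $Y_v$ and $Y'_v$ are built from $b$ independent Gaussian pairs $(Z,Z')$. At most $d$ pairs have correlation $0$, and the rest have correlation $1-\rho$.

Each pair contributes to the relative entropy between the two tilted laws the amount
$$\tfrac12\mathbb E\big[(w(Z)-w(Z'))(f(Z)-f(Z'))\big]\le\tfrac12e^\varepsilon\beta^2\,\mathbb E(Z-Z')^2.$$
Pinsker's inequality gives $\mathbb E|Y_v-Y'_v|=O(\sqrt{\ell(\rho+d/k)})$. By (6), the same bound holds for the expected $\ell_1$ distance between the two selection distributions.

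Let $y_r$ be $\rho$ plus the expected number of disagreements after $r$ rounds divided by $k$. Then $y_0=\rho$ and $y_r\le c_2\sqrt{\ell y_{r-1}}$ for a constant $c_2\ge1$. By induction, $y_B\le c_2^2\,\ell\,\rho^{2^{-B}}=c_2^2/\ell\to0$. Lemma 2.3 now gives degree $\lceil1/\rho\rceil$, which is $o(H)$ when $k=\ell^{\omega(1)}$. □

### D.2 Proof of Proposition 4.2

Let $\mathcal N=\binom nk^2=e^{2H+o(H)}$.

*Upper bound.* For every $\beta$ we have $\mathbb E\max_S\sum_{e\in S}f_\beta(G_e)\le\log\mathcal N$, by Jensen's inequality. As in Appendix C, privacy gives $\mathbb E\sum_{e\in S}g_\beta(G_e)\le0$ for the output $S$. By (1) and Lemma 2.4(b) with $\beta_0\to\infty$, the expected value is at most $R_\varepsilon(k^{-2}\log\mathcal N)=V_{\rm OPT}+o(\mu)$.

*The mechanism.* Take $w=w_\beta=e^f$ from Lemma 2.4(b) with $h=2\mu^2$ and $\beta_0=4\mu/\gamma$, so that $m(w)\ge V_{\rm OPT}-\gamma\mu/2$. Output $S$ with probability $\pi_S\propto Y_S=\prod_{e\in S}w(G_e)$. Changing an entry multiplies some weights by a common factor in $[e^{-\varepsilon},e^\varepsilon]$ and fixes the others, so this is $\varepsilon$-DP.

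*Utility.* Let $\bar Y=\mathcal N^{-1}\sum_SY_S$. In the *planted law*, $S$ is uniform, its entries are i.i.d. with density $w$, and the other entries are Gaussian. The relative entropy of the actual law of $(G,S)$ from the planted law is $-\mathbb E\log\bar Y$. We bound it by combining a second moment with concentration, following Frieze (1990).

Call $S$ *typical* if every $a\times b$ sub-block of it has $\sum f(G_e)\le2\mu^2ab+H\ell^{-1/4}$. By (F3), a planted block is atypical with probability at most $4^ke^{-\Omega(k\sqrt\ell)}=o(1)$.

If $S$ and $S'$ share $a$ rows and $b$ columns, then
$$\mathbb E\big[Y_SY_{S'}\mathbf 1_{S\text{ typical}}\big]\le e^{2\mu^2ab+o(H)}\le e^{(a+b)\ell+o(H)}.$$
Two uniform blocks have this overlap with probability at most $4^ke^{-(a+b)\ell}$. The part of $\bar Y$ coming from typical blocks thus has mean $1-o(1)$ and second moment $e^{o(H)}$. By Paley–Zygmund, $\Pr[\bar Y\ge\frac14]\ge e^{-o(H)}$.

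The function $\log\bar Y$ is Lipschitz with constant $\beta k=O(\sqrt H)$, so (F2) forces $\mathbb E\log\bar Y\ge-o(H)$. Under the planted law, the block average has mean $m(w)$ and is $O(k^{-2})$-sub-Gaussian. By the entropy inequality, its actual mean is at least $m(w)-o(\sqrt H/k)=m(w)-o(\mu)$.

*Degree.* By (2) and $1-(1-\rho)^d\le\rho d$,
$$\sum_S\mathbb E\Big(\sqrt{\pi_S(G)}-\sqrt{\pi_S(G')}\Big)^2\le\frac\rho2\,\mathbb E\sum_S\pi_S\|\nabla\log\pi_S\|^2\le\frac\rho2\beta^2k^2=O(\rho H).$$
The second inequality holds because $\nabla\log\pi_S$ is $\nabla\log Y_S$ minus its mean under $\pi$. With $\rho=1/D$ we get $\mathbb E\|\pi(G)-\pi(G')\|_1=o(1)$, and Lemma 2.3 applies. □

### D.3 Proof of Corollary 4.3

For $w\in\mathcal W_\varepsilon$ we have $m(w)=\mathbb E[Z(w-\inf w)]\le(e^\varepsilon-1)/\sqrt{2\pi}$. Whenever $R_\varepsilon\le c\mu$ with $c\ge\sqrt2$,
$$V_{\rm ALG}\le\mu\int_0^12x\min\{c,\sqrt{2/x}\}\,dx=\eta_{\rm ALG}-\frac{4\mu}{3c^3}.$$
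These two facts give the upper bounds in (b) and the "only if" part of (a).

For the lower bounds, note that $\mu\to0$ in each case. Let $\psi$ be a fixed bounded function with mean $0$ and variance $1$ under the Gaussian. As $s\to0$, the density proportional to $e^{s\psi}$ has
$$\mathrm{Ent}=(1+o(1))\,s^2/2,\qquad m=s\,\mathbb E[Z\psi(Z)]+o(s).\tag{7}$$
By concavity, the factor $1+o(1)$ in the entropy changes $R_\varepsilon$ only by a factor $1+o(1)$.

For $a=4$, take $s=2\mu$ and $\psi=\mathrm{sign}$. For $a\ge5.6$, take $s=2\mu$ and let $\psi$ be the standardized clipping of $z$ to $[-1,1]$. The clipped standard deviation is $0.718\ldots$, so $s\psi$ has range less than $5.6\mu$, and $\mathbb E[Z\psi]=0.9503\ldots$.

If $\varepsilon/\mu\to\infty$, every fixed clipping level is eventually admissible, and $\mathbb E[Z\psi]\to1$ as the level grows. Hence $R_\varepsilon(\mu^2/x)/\mu\to\sqrt{2/x}$ for each $x$. Dominated convergence completes (a). □

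## E PROOF OF THEOREM 5.2

*Parameters.* Take $\beta=10\varepsilon$, $w=w_\beta=e^f$, $v=m(w)$ and $t=2/\mathrm{Ent}(w)$. Then $2\mu^2\to\mathrm{Ent}(w)$. By Lemma 2.4(a) and Proposition 4.2, the private optimum tends to $v$.

Also $v/\eta_{\rm OPT}\to m(w)/\sqrt{2\,\mathrm{Ent}(w)}$. As $\varepsilon\to0$, the clipping interval tends to $[-0.05,0.05]$. By the expansion in (7), this ratio tends to the correlation of $Z$ with its clipping to that interval, which is $0.808\ldots$. This proves (a). We also take $\varepsilon$ small enough that $|w-1|\le\frac12$ and $t\ge10$.

*A good mechanism hits a planted block.* Suppose a polynomial-time private mechanism $\mathcal A$ has expected value at least $v-\gamma$. By (1), privacy and Lemma 2.4(a),
$$\mathbb E\sum_{e\in\mathcal A(G)}f(G_e)\ge k^2\big(\beta(v-\gamma)-\Psi_\beta\big)=k^2(2/t-\beta\gamma).$$
We change measure as in Juels & Peinado (2000). Under the planted law of Appendix D.2, the mechanism outputs exactly the planted block with probability
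$$\binom nk^{-2}\,\mathbb E\exp\Big(\sum_{e\in\mathcal A(G)}f(G_e)\Big)\ge e^{-\beta\gamma k^2-O(k)},\tag{8}$$
where the expectation is under the Gaussian law and the inequality is Jensen's.

*One trial.* Given a graph on $N$ vertices, encode edges by $x=1$ and non-edges by $x=-1$. A trial has four steps.

1. Flip each sign independently with probability $\frac14$, obtaining $y$.
2. Choose disjoint random lists of $n=\lfloor N^{1-\delta}\rfloor$ row vertices and $n$ column vertices.
3. Draw each entry independently with density $1+2y(w-1)$ relative to $N(0,1)$.
4. Run $\mathcal A$, and accept if its output is a complete bipartite subgraph of the original graph.

Under $G(N,\frac12)$, whp no trial can accept, because $k\ge3\log_2N$ and so $N^{2k}2^{-k^2}\to0$.

In the planted case, fix the location of the clique. Entries inside it have density $w$, and all others are standard Gaussian. Each list contains about one clique vertex on average. Both contain exactly $k$ with probability $(1+o(1))(e\,k!)^{-2}=e^{-O(k\log k)}$, and the matrix then has the planted law. By (8), for large $N$ the trial outputs a block inside the clique with probability at least
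$$p=\exp(-2\beta\gamma t^2\log^2N).$$

*Amplification.* This probability is an average over the graph, and we need a bound for most graphs. The reverse hypercontractive inequality (Mossel et al., 2006) states that for uniform sign vectors $x,y$ with coordinatewise correlation $\frac12$, and nonnegative $F_1,F_2$,
$$\mathbb E[F_1(x)F_2(y)]\ge\|F_1\|_{1/2}\|F_2\|_{1/2}.$$
For functions with values in $[0,1]$, the right side is at least $(\mathbb EF_1)^2(\mathbb EF_2)^2$.

Apply this to the pairs outside the clique. Let $F_2(y)$ be the probability that the trial outputs a block inside the clique, given these coordinates of $y$. Let $F_1$ be the indicator of the set $\mathcal B$ of graphs on which a trial does so with probability at most $p^2/10$. Then $\Pr[\mathcal B]\,p^2/10\ge\Pr[\mathcal B]^2p^2$, so $\Pr[\mathcal B]\le\frac1{10}$.

Running $\lceil100/p^2\rceil$ trials therefore detects the clique with probability greater than $\frac23$. With $\gamma=c/(5\beta t^2)$, the total time is $N^{(4c/5)\log N+O(1)}$, which contradicts Hypothesis 5.1. □
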